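# A ReLU Critic Can Be Fooled Only by Copying the Policy: Offline Reinforcement Learning from Deterministic Neural Actors

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic policy logs one action per state, so its data seem to say nothing about the gradient of a critic with respect to the action. ReLU critics trained on such data nevertheless improve policies in experiments. We give a theory of this effect. For a class containing every ReLU network of bounded path norm, we show that small critic error forces small gradient error if and only if no action coordinate can be copied by a function of bounded norm with positive probability. We then prove that a wide ReLU actor which retains its random initialization resists such copying. In the wide limit, every critic of fixed depth and bounded norm that fits the data has error at most $r^{4/3-\varepsilon}$ at distance $r$ from it. The exponent holds in all dimensions and is optimal for one-dimensional states. For states that fill out $d$ dimensions, the data even behave as if they had a bounded concentrability coefficient, up to an error $r^{d/3-\varepsilon}$. Both results have finite-width versions and yield policy improvement with no exploration noise.

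## 1 Introduction

Deployed controllers are often deterministic. Their logs lie on the graph of a function, and a policy that chooses different actions has no overlap with them. Guarantees for offline Reinforcement Learning (RL) that rest on density ratios are then vacuous.

The paper *Critic Identifiability in Offline Reinforcement Learning with a Deterministic Exploration Policy*, cited here as CI, describes what can go wrong. A critic may recompute the logged action from the state and ignore its action input. It then fits the data while giving useless policy gradients. CI found experimentally that ReLU critics avoid this failure and that TD3+BC (Fujimoto & Gu, 2021) works on deterministic logs. It left the reason open.

The theory in CI uses Lipschitz continuity, which bounds the critic's error at distance $r$ from the data by $O(r)$. Moving the policy by $r$ also gains only $O(r)$. To certify small improvements, one needs an error of smaller order.

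**Contributions** We show that copying the policy is the only obstruction to identifiability (Theorem 1). Our main results show that the initialization of a neural actor removes this obstruction (Theorem 2), and that in high dimension it supplies coverage as noise would (Theorem 3). Both hold for all critics of bounded norm simultaneously, however they were trained. We derive a policy improvement guarantee (Theorem 4) and prove lower bounds on the exponents (Theorem 5).

## 2 Background

**Decision Process** States lie in $[0,1]^d$, actions in $\mathbb R^m$ and rewards in $[0,1]$. Episodes have length $T$, and $J(\pi)$ is the expected return. The dataset has $N$ independent episodes of a deterministic policy $\pi_E$. At time $t$, this policy has action-value function $Q_t$ and state-action law $\mu_t$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and Lipschitz constants refer to it. We write $\partial_j$ for the right derivative in $a_j$, and $f_+=\max(f,0)$.

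**Critics** Let $\mathcal N_0$ be the absolutely convex hull of the constant $1$ and the input coordinates. Let $\mathcal N_{D+1}$ be the absolutely convex hull of $\mathcal N_D\cup\{f_+:f\in\mathcal N_D\}$, closed under locally uniform limits. Then $B\mathcal N_D$ contains every ReLU network with $D$ hidden layers and $\ell_1$ path norm at most $B$, of any width (Neyshabur et al., 2015).

Let $\mathrm{DC}$ be the class of differences $u-v$ of convex 1-Lipschitz functions. For $f=u-v$ we have $f_+=\max(u,v)-v$ and $\max(u,v)=v+f_+$. Hence DC is closed under $f\mapsto f_+$, and induction with compactness gives

$$f\in\mathcal N_D\ \Longrightarrow\ f=u-v\ \text{ with convex 1-Lipschitz }u,v\in(D+1)\mathcal N_D.\tag{1}$$

So DC contains $\mathcal N_D$ for every depth. For $\mathcal F=\mathcal N_D$ put $\mathcal F^+=\mathcal N_{D+1}$, and for $\mathcal F=\mathrm{DC}$ put $\mathcal F^+=\mathrm{DC}$. In both cases $f\in\mathcal F$ implies $|f|\in2\mathcal F^+$.

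**Actors** Let $Z$ be a random ReLU network with input $x=(s,1)$, $D_0\ge1$ hidden layers of width $W$, and $m$ outputs. Its weights are independent, with law $N(0,1)$ in the first layer and $N(0,2/W)$ afterwards. The value $W=\infty$ denotes the Gaussian process limit. We model the trained actor as

$$\pi_E=g+\sigma Z,\qquad 0<\sigma\le1.\tag{2}$$

The correction $g$ may depend arbitrarily on $Z$ and on the environment. Its coordinates lie in a class $\mathcal G$, fixed before $Z$ is drawn, with two properties.

- **(G1)** Its members are bounded by $B_0$ and $B_0$-Lipschitz. On segments parallel to the first axis, their derivatives have total variation at most $B_0$.
- **(G2)** Its Rademacher complexity on any $n$ points is at most $B_0/\sqrt n$.

Networks of fixed depth and bounded path norm qualify. So do the corrections made by gradient training in the tangent kernel limit (Jacot et al., 2018), when the output gradients and the sum of step sizes are bounded. Appendix B verifies both claims.

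We write $\mathbb E$ for expectation over $Z$ and $E_\mu$ for integration against a data law. Constants $C,c>0$ may depend on $d,m,D,D_0,\sigma,B_0$, a density bound $\bar\rho$ and an exponent loss $\varepsilon\in(0,1)$. They never depend on $r$ or on any width.

## 3 Related Work

**Offline RL without Overlap** Xie et al. (2021) and Cheng et al. (2022) measure distribution shift relative to the critic class. This permits deterministic logging but leaves the transfer coefficient to be bounded. Khan et al. (2023) give sharp partial identification under Lipschitz assumptions. Huang et al. (2026) estimate action gradients with neural critics under coverage conditions, and Yao et al. (2026, Appendix E) note that gradients can be unidentified without local coverage. Kalavasis et al. (2024) prove transfer inequalities without density ratios for polynomials and leave neural networks open. We know of no earlier such inequality for nonparametric ReLU classes on the graph of a policy.

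**Roughness as a Source of Identification** A path's roughness can determine the coefficient that multiplies it. This idea appears in rough path theory (Friz & Shekhar, 2012) and in spatial confounding, where Datta & Stein (2025) treat a constant slope between Gaussian fields. Wide random ReLU networks are known to have smoothness $3/2$ (Parhi et al., 2024; Holzmüller & Schölpple, 2025). Our difficulty is that a ReLU critic is not differentiable, and it can place its kinks along the data.

**Singularities of Convex Functions** Zajíček (1979) covered the kinks of a convex function by DC hypersurfaces. Pokorný et al. (2017, Corollary 5.4) give the corresponding statement for zero sets. Theorem 1 is a quantitative form of this argument, and its qualitative content is close to theirs. Carlier et al. (2024) quantify near-kinks under measures with a bounded density. Our measures are singular.

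**Other Borrowed Ideas** Crossing numbers come from computational geometry (Chazelle & Welzl, 1989). Treating a complicated deterministic function as noise for simple tests is in the spirit of Trevisan et al. (2009). Our algorithm is the one-step scheme of Brandfonbrener et al. (2021), which CI also uses.

## 4 Characterizing Critic Identifiability

Let $\mu$ be a compactly supported law of $(s,a)$. Think of $f$ as the normalized difference between the learned and the true critic.

**Definition 1.** The law $\mu$ *identifies policy gradients* if every sequence $f_k\in\mathrm{DC}$ with $E_\mu|f_k|\to0$ satisfies $E_\mu|\partial_jf_k|\to0$ for all $j$.

We measure how sharply critics can bend near the data by

$$\Delta_rf(s,a)=\sup_{\|w\|\le r}|f(s,a+w)+f(s,a-w)-2f(s,a)|,\qquad \Omega_{\mathcal F}(r)=\sup_{f\in\mathcal F}E_\mu\Delta_rf.$$

If $f$ vanishes on the data and has a nonzero action gradient there, then $|f|$ has a kink there. The next lemma makes this quantitative.

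**Lemma 1.** *Let $C_{\mathcal F}=4$ for DC and $C_{\mathcal F}=2D+4$ for $\mathcal N_D$. For $f\in\mathcal F$ and $0<r\le r'$,*

$$E_\mu\sup_{\|w\|\le r}|f(s,a+w)|\le2E_\mu|f|+2\Omega_{\mathcal F^+}(r),\tag{3}$$

$$rE_\mu|\partial_jf|\le3E_\mu|f|+C_{\mathcal F}\,\Omega_{\mathcal F^+}(r),\tag{4}$$

$$\Omega_{\mathcal F}(r)/r\le C_{\mathcal F}\,\Omega_{\mathcal F}(r')/r'.\tag{5}$$

Write $a_{-j}$ for the action without its $j$th coordinate, and define the *copying rate*

$$\kappa(M,r)=\max_j\sup_{p\in M\cdot\mathrm{DC}}\mu\big(|a_j-p(s,a_{-j})|\le r\big).$$

**Theorem 1.** *For all $M\ge1$ and $r>0$,*

$$\Omega_{\mathrm{DC}}(r)\le4mr\big(1/M+\kappa(M,r)\big).\tag{6}$$

*Moreover, the following are equivalent:*

1. *$\kappa(M,0)=0$ for every $M$.*
2. *$\Omega_{\mathrm{DC}}(r)=o(r)$ as $r\to0$.*
3. *$\mu$ identifies policy gradients.*

The proofs are in Appendix A. For scalar actions, gradients are identified exactly when the policy agrees with no multiple of a DC function on a set of positive probability. Every smooth policy fails this test. We next show that wide neural actors pass it.

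## 5 Ensuring Identifiability with a Random Initialization

Let $\Omega^*_{\mathcal F}(r)$ be the supremum of $\Omega_{\mathcal F}(r)$ over all corrections $g$ in (2) and all state laws with density at most $\bar\rho$. It depends only on $Z$. Put

$$\eta=r^{1/3}+W^{-b},\qquad b=\tfrac12\text{ if }D_0=1,\qquad b=\tfrac1{20}\text{ if }D_0>1.$$

**Theorem 2.** *Assume (G1). For every critic depth $D$ and all $r\in(0,1]$,*

$$\mathbb E\,\Omega^*_{\mathcal N_D}(r)\le Cr\eta^{1-\varepsilon},\qquad\mathbb E\,\Omega^*_{\mathrm{DC}}(r)\le Cr\eta^{c},$$

*where the exponent $c>0$ depends only on $m$.*

The proof, in Appendix C, surrounds the graph of the actor over a line with boxes of length $h$ and height about $h^{3/2}$. Every hyperplane meets only polylogarithmically many boxes, so a single neuron is affine on almost all of them. A recursion over scales carries this through the layers of the critic.

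**Corollary 1.** *If $W=\infty$, then almost surely all these data laws identify policy gradients. Moreover, there is an almost surely finite $C_Z$ such that, for all $f\in\mathcal N_D$ and $r\le1$,*

$$E_\mu\sup_{\|w\|\le r}|f(s,a+w)|\le2E_\mu|f|+C_Zr^{4/3-\varepsilon},\qquad E_\mu|\partial_jf|\le C_Z(E_\mu|f|)^{(1-\varepsilon)/4}.$$

*Proof.* Apply Markov's inequality and Borel–Cantelli to Theorem 2 at dyadic radii, and use monotonicity in $r$. Then apply Theorem 1, (3), and (4) with $r=\min(1,(E_\mu|f|)^{3/4})$. If $E_\mu|f|=0$, let $r\to0$. ∎

## 6 Coverage in High Dimension

In many dimensions, the initialization has more independent fluctuations than a critic of bounded norm can track. Call $w\in\mathcal G^m$ an *$r$-residual* if $\|w(s)\|\le r$ for all $s$. Define

$$\Gamma(r)=\sup\left\{\int|f(s,\pi_E(s)+w(s))|\,ds-2\int|f(s,\pi_E(s))|\,ds\right\},$$

where the supremum is over $f\in\mathcal N_D$, corrections $g$, and $r$-residuals $w$.

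**Theorem 3.** *Assume (G1) and (G2). For all $r\in(0,1]$,*

$$\mathbb E\,\Gamma(r)\le Cr^{-\varepsilon}\big(r^{d/3}+W^{-1/5}/r\big).$$

The proof is in Appendix D. The theorem can replace a concentrability assumption, as follows.

**Corollary 2.** *Let $\pi=\pi_E+w$ for an $r$-residual $w$. Suppose the state densities are at least $1/\bar\rho$ under $\pi_E$ and at most $\bar\rho$ under $\pi$. Let $\hat Q_1,\dots,\hat Q_T$ be critics, with $\hat Q_{T+1}=0$, whose Bellman residuals $f_t$ for $\pi$ lie in $B\mathcal N_D$. Then*

$$\big|E\,\hat Q_1(s_1,\pi(s_1))-J(\pi)\big|\le2\bar\rho^2\sum_tE_{\mu_t}|f_t|+\bar\rho BT\,\Gamma(r).$$

*Proof.* The difference telescopes to $\sum_tE_\pi f_t$. Apply the upper density bound, the definition of $\Gamma$, and the lower density bound. ∎

Thus a sufficiently wide deterministic actor supports evaluation to accuracy $e$ out to radius about $e^{3/d}$. The bound holds for all residuals at once, so it also supports choosing the best one.

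## 7 Policy Improvement with a Phased Algorithm

We analyze a version of CI's TD3+BC-Phased with a hard constraint in place of the cloning penalty. It does not need to know $g$, $\sigma$ or $Z$.

---

**Algorithm 1** Phased improvement with radius $r\le1/2$

1. Obtain $\tilde\pi$ with $\sup_s\|\tilde\pi(s)-\pi_E(s)\|\le\zeta\le r$, by cloning or by using $\pi_E$ itself.
2. For each $t$, fit $\hat Q_t$ to the logged returns by least squares, over the members of $B\mathcal F$ with values in $[0,T]$.
3. Output $\hat\pi_t(s)\in\arg\max\{\hat Q_t(s,a):\|a-\tilde\pi(s)\|\le r\}$.

---

We assume that $Q_t\in B\mathcal F$ and that the transition law is $L_0$-Lipschitz in the action, in total variation. Both hold if the mean reward and all transition densities $(s,a)\mapsto p(s'\mid s,a)$ lie in $(B/T)\mathcal F$, because the class is closed and absolutely convex. Let $\Pi_r$ be the set of all measurable, possibly time-dependent, policies that stay within $r$ of $\pi_E$.

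**Theorem 4.** *Let $e_t=E_{\mu_t}|\hat Q_t-Q_t|$, and let $\Omega_t$ be $\Omega_{\mathcal F^+}$ under $\mu_t$. Then*

$$\sup_{\pi\in\Pi_r}J(\pi)-J(\hat\pi)\le\sum_t\big(4e_t+8B\,\Omega_t(2r)\big)+2BT\zeta+16BL_0T^2r^2.$$

*Suppose also that $\mathcal F=\mathcal N_D$, the actor is as in (2), and the logged state densities are at most $\bar\rho$. Then the expectation of the left side, over $Z$ and the data, is at most*

$$C\big(r\eta^{1-\varepsilon}+N^{-1/4}+\zeta\big),$$

*where $C$ also depends on $B,T,L_0$.*

The proof is in Appendix E. When $\Omega_t(r)=o(r)$, the best policy in $\Pi_r$ gains at least $r\sum_tE_{\mu_t}\max_j|\partial_jQ_t|-o(r)$ over $\pi_E$. With enough data and accurate cloning, the algorithm therefore obtains the whole first-order gain.

## 8 Assessing the Sharpness of the Bounds

**Theorem 5.** *Let $T=1$, let states be uniform, and let $\pi_E=\sigma Z$ and $r\in(0,1]$.*

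*(a) Let $d=1$, and suppose $D_0=1$ or $W=\infty$. With probability at least $1/2$, there are two mean rewards in $\mathcal N_2$ that agree on the graph of $\pi_E$, such that every randomized policy has regret at least $cr\eta^{1+\varepsilon}$ against $\Pi_r$ for one of them.*

*(b) Let $d$ be arbitrary, $D_0=1$ and $W=\infty$, and let $\mathcal G$ contain the constants in $[0,1]$. With probability at least $1/2$, $\Gamma(r)\ge cr^{1+d/3}$.*

The proof is in Appendix F. Part (a) shows that no algorithm can improve the exponent $4/3$, or the width exponent $1/2$ for shallow actors, even with unlimited data. Part (b) places the best exponent in Theorem 3 between $d/3$ and $d/3+1$.

The construction in (a) gives regret of order $r$ whenever the reward class can represent the actor. This happens if $\pi_E$ is Lipschitz and rewards are only assumed Lipschitz. A Lipschitz constraint therefore cannot provide the guarantee that a path norm constraint does.

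## 9 Conclusion

Copying the policy is the only obstruction to identifying the gradients of DC critics. A wide actor's initialization prevents it, and this suffices for policy improvement from deterministic logs.

The results assume that the critic has bounded norm and that the initialization survives training as in (2). We do not prove that Adam produces such networks, and our constants are not meant to be numerically useful. The optimal exponents for $d>1$, for deep actors of finite width, and for critics of unbounded depth remain open.

**Broader Impact Statement**

These results may reduce the need for randomized experiments on live systems. The norm bound on the true action-value function cannot be verified from deterministic logs, so they should not be used alone as safety certificates.

## A Proofs for Section 4

**Proof of Lemma 1.** For $\|w\|\le r$, the definition of $\Delta_r$ gives

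$$|f(s,a+w)|+|f(s,a-w)|\le2|f(s,a)|+\Delta_r|f|(s,a).$$

Since $|f|\in2\mathcal F^+$, this proves (3).

For convex $u$, the derivative $\partial_ju$ lies between the backward and forward difference quotients. With $f=u-v$ as in (1) or the definition of DC, and $\mathbf e_j$ the $j$th unit vector, it follows that

$$\big|f(s,a\pm r\mathbf e_j)-f(s,a)\mp r\partial_jf(s,a)\big|\le\Delta_ru+\Delta_rv.\tag{7}$$

Together with (3), this gives (4). Convexity also gives $\Delta_ru\le(r/r')\Delta_{r'}u$, and likewise for $v$, which proves (5). ∎

**Proof of (6).** Let $u$ be convex and 1-Lipschitz. Fix $j$ and write points as $(x,y)$ with $y=a_j$. Let $q_-\le q_+$ be the backward and forward difference quotients of $u$ in $y$ with step $r$. Choose $R$ with $|y|+r<R$ on the support of $\mu$, and put

$$u_\alpha(x)=\min_{|y'|\le R}\{u(x,y')-\alpha y'\}.$$

This function is convex and 1-Lipschitz. If $q_-<\alpha<q_+$, convexity places every minimizer within $r$ of $y$.

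Now suppose $\alpha$ and $\alpha'=\alpha+1/M$ both lie in $(q_-,q_+)$. Substituting each minimizer into the other problem shows that $p_\alpha(x)=M(u_\alpha(x)-u_{\alpha'}(x))$ lies between the two minimizers. Hence $|y-p_\alpha(x)|\le r$. Since $p_\alpha\in M\cdot\mathrm{DC}$, this has probability at most $\kappa(M,r)$ for each fixed $\alpha$.

The interval $(q_-,q_+)\subset[-1,1]$ contains at least $M(q_+-q_-)-2$ pairs of consecutive multiples of $1/M$, out of at most $2M$ possible pairs. Therefore

$$E_\mu(q_+-q_-)\le2/M+2\kappa(M,r).$$

The second difference of $u$ is nonnegative and convex in $w$, so its maximum over the $\ell_1$ ball is attained at some $\pm r\mathbf e_j$. Summing over $j$ and over both convex parts gives (6). ∎

**Proof of the equivalences.** Assume statement 1. We claim that $\kappa(M,r)\to0$ as $r\to0$. Otherwise there are $j$, $r_k\to0$ and $p_k\in M\cdot\mathrm{DC}$ with $\mu(|a_j-p_k|\le r_k)\ge c>0$. The $p_k$ are uniformly bounded on the support of $\mu$. Arzelà–Ascoli, applied to their normalized convex parts, gives a subsequential limit $p\in M\cdot\mathrm{DC}$ with $\mu(a_j=p)\ge c$. This is a contradiction, so (6) yields statement 2.

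Statement 2 implies statement 3 by (4).

Finally, suppose $y=a_j-p(s,a_{-j})$ vanishes with positive probability for some $p\in M\cdot\mathrm{DC}$. The functions $(y+1/k)_+-(y-1/k)_+-1/k$ lie in $(2M+2)\mathrm{DC}$ and tend to zero uniformly. Their derivative in $a_j$ is $1$ wherever $y=0$, so statement 3 fails. ∎

## B Facts about Networks

**Kernel** In the appendices, $|x|$ is the Euclidean norm. Let $\theta=\theta_0\in[0,\pi/2]$ be the angle between $x=(s,1)$ and $x'=(s',1)$. At infinite width, the coordinates of $Z$ are independent with covariance $K=K_{D_0}$, where (Cho & Saul, 2009)

$$K_l=|x||x'|\cos\theta_l,\qquad\cos\theta_{l+1}=\Psi(\cos\theta_l),\qquad\Psi(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$

The function $1-\Psi(\cos\theta)=\theta^2/2+O(\theta^3)$ is analytic in $\theta$. Hence each $\theta_l$ is smooth on $[0,\pi/2]$, with $\theta_l=\theta+O(\theta^2)$.

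We have $\Psi(0)=1/\pi$, $\Psi'(0)=1/2$ and $\Psi''(y)=1/(\pi\sqrt{1-y^2})$. So the Taylor coefficients $b_k$ of $\Psi$ are nonnegative, and $\sum_{k\ge n}b_k\asymp n^{-3/2}$. The Schur product theorem gives $K_{l+1}\succeq K_l/2$, and hence

$$K\succeq2^{1-D_0}K_1.\tag{8}$$

**Finite Width** Given the hidden layers, the coordinates of $Z$ are independent Gaussian processes with a covariance $K^W$. Uniformly in $s,s'$,

$$\mathbb E|K^W(s,s')-K(s,s')|^2\le C/W,\qquad\mathbb E\|Z(s)-Z(s')\|\le C\|s-s'\|.\tag{9}$$

To see the first bound, let $\Sigma$ be the $2\times2$ covariance at $(s,s')$ in one layer. The next layer's covariance is an average of $W$ conditionally independent terms, with conditional variance $O(|\Sigma|^2/W)$. Its conditional mean is the kernel recursion applied to $\Sigma$. That map grows linearly and is Lipschitz when the diagonal lies in $[1/2,2(d+1)]$. It therefore multiplies the distance to $K_l$ by at most a constant, and induction applies. The second bound holds because each layer at most doubles mean squared increments.

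**Examples of $\mathcal G$** By the contraction inequality, passing from $\mathcal N_D$ to $\mathcal N_{D+1}$ at most triples Rademacher complexity (Bartlett & Mendelson, 2002). With (1), this verifies (G1) and (G2) for $B\mathcal N_D$.

The tangent kernel obeys $\Theta_0=K_0$ and $\Theta_{l+1}=K_{l+1}+(1-\theta_l/\pi)\Theta_l$. It is thus $|x||x'|$ times a smooth function of $\theta$. Along a great circle, the angle to a fixed point is 1-Lipschitz, and it is convex while at most $\pi/2$. So the kernel sections satisfy (G1). Training adds a combination of sections with bounded $\ell_1$ coefficients. Such combinations also lie in a ball of the kernel's Hilbert space, which gives (G2).

## C Proof of Theorem 2

Fix $\bar s\in[0,1]^{d-1}$. For $t\in[0,1]$ put $z(t)=Z(t,\bar s)$ and $\gamma(t)=(t,z(t))$, and let $z'$ be the right derivative. All bounds below are uniform in $\bar s$.

Let $h_0$ be a small power of two, and put $\Lambda=C\log(1/h_0)$ with $C$ large. Until Section C.5, assume that

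$$W=\infty,\quad\text{or}\quad D_0=1\text{ and }W\ge Ch_0^{-1}\log(1/h_0).\tag{10}$$

### C.1 The Actor along a Line

**Lemma 2.** *With probability at least $1-Ch_0^2$, the following hold.*

*(a) For all $t,t'$, we have $\|z(t)\|,\|z'(t)\|\le\Lambda$ and $\|z'(t)-z'(t')\|\le\Lambda\max(|t-t'|,h_0)^{1/2}$.*

*(b) Let $h\in[h_0,1]$ be dyadic, let $\lambda\ge\sqrt h$, and let $\ell(t,z)=\alpha+\beta t+\omega\cdot z$ with $\|\omega\|_\infty=1$. Then the set $\{t\in h\mathbb Z\cap[0,1]:|\ell(\gamma(t))|\le\lambda h\}$ is covered by at most $\Lambda$ intervals of length $C\lambda^2$.*

*Proof.* We use the standard Gaussian modulus of continuity. If a centered Gaussian process on a bounded interval has increment variance $O(\tau)$ at lag $\tau$, then its increments are at most $\Xi\sqrt{\tau\log(C/\tau)}$, where $\Xi$ has Gaussian tails. We first prove (a), together with

$$\operatorname{Var}\big(z_j(t)\mid z|_{[0,t-\tau]}\big)\ge c\tau^3\qquad(h_0\le\tau\le t).\tag{11}$$

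*Infinite width.* The direction of $(t,\bar s,1)$ moves smoothly along a great circle. In terms of arc length, $z_j/|x|$ is stationary, and its covariance $\cos\theta_{D_0}$ has a Lipschitz second derivative. Thus $\mathbb E\|z'(t)-z'(t')\|^2\le C|t-t'|$, which gives (a).

By (8), $z$ is a constant multiple of the one-hidden-layer process plus an independent process. So it suffices to prove (11) for $D_0=1$. In that case $z_j(t)$ is a white noise integral of $\sqrt2(\xi t+\xi')_+$ over independent Gaussian parameters $\xi,\xi'$ with variances in $[1,d]$.

Consider the neurons with $\xi\in[1,2]$ and kink $-\xi'/\xi\in(t-\tau,t-\tau/2)$. They have measure at least $c\tau$, vanish on $[0,t-\tau]$, and exceed $\tau/2$ at $t$. Their contribution to $z_j(t)$ is independent of the past and of the other neurons. This proves (11).

*Finite width.* Divide $[0,1]$ into intervals of length $h_0/8$. By (10) and Bernstein's inequality, the following hold with probability at least $1-h_0^2$:

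- Each interval contains the kinks of at least $cWh_0$ neurons with $\xi_i\in[1,2]$.
- The sum of $\xi_i^2$ over the kinks in each interval is at most $CWh_0$.
- $\sum_i(\xi_i^2+\xi_i'^2)\le CW$.

Condition on such a hidden layer for the rest of the proof. The preceding argument gives (11). Each coordinate of $z'-z'(0)$ is a Brownian motion on a clock that advances by at most $C\max(\tau,h_0)$ in time $\tau$. This gives (a).

*Part (b).* It suffices to treat dyadic $\lambda<1$. Suppose (a) holds. If $|\beta|>2\Lambda$, the set has at most three points. If $|\beta|\le2\Lambda$ and $|\alpha|>4\Lambda$, it is empty. Round the remaining parameters to a deterministic net of size $(\Lambda/h_0)^{O(m)}$, changing $\ell\circ\gamma$ by at most $h_0^{3/2}\le\lambda h$.

Fix $\ell$ in the net, and call a grid point a *hit* if $|\ell(\gamma(t))|\le2\lambda h$. By (11), given the path up to $t-kh$, the probability of a hit at $t$ is at most $C\lambda h/(kh)^{3/2}$. For a large constant $C_1$,

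$$\sum_{k\ge C_1\lambda^2/h}\frac{C\lambda h}{(kh)^{3/2}}\le\frac{3C}{\sqrt{C_1}}\le\frac12.$$

So the expected number of increasing $n$-tuples of hits with gaps at least $C_1\lambda^2$ is at most $2h^{-1}2^{1-n}$. Take $n=\lceil\Lambda\rceil$ and a union bound over $h$, $\lambda$ and the net. With probability at least $1-h_0^2$, no such tuple exists. Greedy covering then proves (b). ∎

In Sections C.2–C.4 we work on this event.

### C.2 Hyperplanes Meet Few Boxes

For a dyadic cell $I=[t_I,t_I+h)\subset[0,1)$ with $h\ge h_0$, define

$$\mathcal B_I=\big\{\gamma(t_I)+(\tau,\tau z'(t_I)+w):|\tau|\le4h,\ \|w\|\le8\Lambda h^{3/2}\big\}.$$

By Lemma 2(a), this box contains $\gamma(t)+(0,w)$ whenever $t\in I$ and $\|w\|\le2h^{3/2}$. For affine $\ell$ put $y=\ell\circ\gamma$. Half the oscillation of $\ell$ on $\mathcal B_I$ is

$$[\ell]_I=4h|y'(t_I)|+8\Lambda h^{3/2}\|\omega\|_\infty.$$

Let $I\subset J$ with $|J|=H=Lh$ and $L\ge4$. A point of $\mathcal B_I$ is within time $2H$ of $t_J$. Its vertical distance from the tangent at $t_J$ is at most $\Lambda H^{3/2}(1+4/L+8/L^{3/2})\le4\Lambda H^{3/2}$. Also $|y'(t_I)|\le|y'(t_J)|+\Lambda H^{1/2}\|\omega\|_\infty$. Hence

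$$\mathcal B_I\subset\tfrac12\mathcal B_J,\qquad[\ell]_I\le[\ell]_J/L,\tag{12}$$

where $\frac12\mathcal B_J$ is the box scaled about its center.

**Lemma 3.** *At each scale $h\ge h_0$, every hyperplane meets at most $P=C\Lambda^4$ boxes.*

*Proof.* The hyperplane $\{\ell=0\}$ meets $\mathcal B_I$ exactly when $|y(t_I)|\le[\ell]_I$. If $\omega=0$, there are at most nine such cells. Otherwise normalize $\|\omega\|_\infty=1$ and sort these cells by slope.

If $|y'(t_I)|\le2\Lambda\sqrt h$, then $|y(t_I)|\le16\Lambda h^{3/2}$. Lemma 2(b) allows at most $C\Lambda^3$ such cells.

Next suppose $\lambda<|y'(t_I)|\le2\lambda$ with $\lambda\ge2\Lambda\sqrt h$. Then $|y(t_I)|\le12\lambda h$. By Lemma 2(b), these points lie in $C\Lambda^3$ intervals of length $(\lambda/2\Lambda)^2\ge h$. On an interval containing such a point, $y'$ varies by at most $\lambda/2$. So $y$ is monotone there with $|y'|\ge\lambda/2$, and the interval contains at most 49 of the points.

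Since $|y'-\beta|\le\Lambda$, only $O(\Lambda)$ dyadic slope classes occur. ∎

### C.3 Critics of Fixed Depth

For a continuous $F$ on $\mathbb R^{1+m}$, define the seminorms

$$e_I(F)=\min_{\ell\text{ affine}}\sup_{\mathcal B_I}|F-\ell|,\qquad S_h(F)=\frac1h\sum_{|I|=h}e_I(F).$$

**Lemma 4.** *For dyadic $h\ge h_0$ and $H=Lh\le1$ with $L\ge4$,*

$$S_h(F_+)\le(L^2+8P)S_H(F)+8P\,S_H(F_+).$$

*Proof.* Fix a cell $J$ of length $H$, and let $\ell$ attain $e_J(F)$. Then $|F_+-\ell_+|\le e_J(F)$ on $\mathcal B_J$. So for $I\subset J$,

$$e_I(F_+)\le e_J(F)+e_I(\ell_+).$$

The last term vanishes unless $\ell$ changes sign on $\mathcal B_I$. By Lemma 3, this happens for at most $P$ cells. For each of them, $e_I(\ell_+)\le[\ell]_J/L$ by (12).

If there is such a cell, then $\ell$ has a zero $x\in\frac12\mathcal B_J$. There are then points $x\pm x'\in\mathcal B_J$ where $\ell=\pm[\ell]_J/2$. The second difference of $\ell_+$ at these three points equals $[\ell]_J/2$ and is at most $4e_J(\ell_+)$. Thus $[\ell]_J\le8(e_J(F_+)+e_J(F))$. In all cases,

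$$\sum_{I\subset J}e_I(F_+)\le Le_J(F)+\frac{8P}{L}\big(e_J(F_+)+e_J(F)\big).$$

Sum over $J$ and divide by $h=H/L$. ∎

Restrict $g$ to the line and extend it affinely outside $[0,1]$. Fixing $\bar s$ preserves each critic class. Put $F(t,z)=f(t,g(t)+\sigma z)$, and define

$$\Phi_{\mathcal F}(z)=\sup\int_0^1\Delta_{h_0^{3/2}}F(\gamma(t))\,dt.$$

The supremum is over $f\in\mathcal F$ on $\mathbb R^{1+m}$ and all $g$ whose coordinates satisfy (G1).

Fix an integer $k$, and let $L$ be the largest power of two with $L^{-k}\ge h_0$. For small $h_0$ we have $L\ge4$. Let $A_{D,i}$ be the supremum of $S_{L^{-i}}(F)$ over $f\in\mathcal N_D$ and $g$.

Lipschitz continuity gives $A_{D,0}\le C\Lambda$. Also $A_{0,i}\le C$, because $e_I(g_j)$ is at most $4h$ times the variation of $g_j'$ on $[t_I-4h,t_I+4h]$. Since $S_h$ is a continuous seminorm, Lemma 4 gives

$$A_{D+1,i+1}\le\max\big\{A_{D,i+1},\ (L^2+8P)A_{D,i}+8PA_{D+1,i}\big\}.$$

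By induction, $A_{D,i}\le C\Lambda(17P)^iL^{2D}$.

Take $h=L^{-k}\in[h_0,2^kh_0)$. On each cell $I$ of length $h$, the integrand of $\Phi$ is at most $4e_I(F)$. For $k>2D/\varepsilon$, we obtain

$$\Phi_{\mathcal N_D}(z)\le4h^2A_{D,k}\le C\Lambda(17P)^kh^{2-2D/k}\le Ch_0^{2-\varepsilon}.\tag{13}$$

### C.4 Critics of Unbounded Depth

Here $\lesssim$ hides constants and fixed powers of $\Lambda$. For a set $U$ of action coordinates, put $\gamma_U(t)=(t,z_U(t))$. Let $\Omega_U$ be $\Omega_{\mathrm{DC}}$ for the law of $\gamma_U(t)$ with $t$ uniform. We prove by induction on $|U|$ that

$$\Omega_U(\rho)\lesssim\rho^{1+32^{-|U|}}\qquad(h_0^{3/2}\le\rho\le1).\tag{14}$$

For empty $U$, the left side is zero. Otherwise fix $j\in U$, and put $V=U\setminus\{j\}$ and $\vartheta=32^{-|V|}/4$. Define $h$ by $\rho=h^{(3+\vartheta)/2}$, so that $h_0\le h\le\rho^{1/2}$. We may assume $h<1/2$.

*Tangent approximation.* Let $u$ be convex and 1-Lipschitz on $\mathbb R^{1+|V|}$. Choose a measurable subgradient at $\gamma_V(t)$, with action part $\xi(t)$. Let $R(t,\tau)\ge0$ be the error of the resulting tangent function at $\gamma_V(t+\tau)$. With $\delta_\tau^2$ the centered second difference in time,

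$$R(t,\tau)+R(t,-\tau)=\delta_\tau^2(u\circ\gamma_V)(t)-\xi(t)\cdot\delta_\tau^2z_V(t).$$

Integrate over $t\in[h,1-h]$, with $0\le\tau\le h$. The first term telescopes and contributes $\lesssim h^2$.

For the second term, let $q(t)$ be the vector of forward difference quotients of $u$ at $\gamma_V(t)$ in the action coordinates, with step $h^{1/4}$. Convexity and the induction hypothesis give $\int\|\xi-q\|\lesssim h^\vartheta$. Since $\|\delta_\tau^2z\|\lesssim h^{3/2}$, replacing $\xi$ by $q$ costs $\lesssim h^{3/2+\vartheta}$. The function $q$ is bounded and has Lipschitz constant $\lesssim h^{-1/4}$. Summation by parts therefore gives $|\int q\cdot\delta_\tau^2z_V|\lesssim h^{7/4}$. Altogether,

$$\int_h^{1-h}R(t,\tau)\,dt\lesssim h^{3/2+\vartheta}.\tag{15}$$

*Copying rate.* Let $p\in M\cdot\mathrm{DC}$ and $A=\{t:|z_j(t)-p(\gamma_V(t))|\le\rho\}$. The pairs $(t,\tau)\in[h,1-h]\times[0,h]$ with $t+\tau\in A$ have measure at least $h(|A|-2h)$.

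Apply (15) to both convex parts of $p$. By Markov's inequality, the pairs where the tangent to $p$ at $\gamma_V(t)$ errs by more than $\rho$ have measure $\lesssim Mh^{5/2+\vartheta}/\rho$.

For the other pairs, $\gamma(t+\tau)$ is within $2\rho$, in coordinate $j$, of a hyperplane determined by $t$. Apply Lemma 3 at the dyadic scale in $[\rho^{2/3},2\rho^{2/3})$. For each $t$, these values of $\tau$ have measure $\lesssim\rho^{2/3}$. Hence

$$|A|\lesssim h+Mh^{\vartheta/2}+h^{\vartheta/3}.$$

Taking $M=h^{-\vartheta/4}$ in (6) gives $\Omega_U(\rho)\lesssim\rho h^{\vartheta/4}\le\rho^{1+\vartheta/8}$. This is (14).

*Composition with $g$.* By (G1), $g_j=u_j-v_j$ with convex $C$-Lipschitz parts. For convex 1-Lipschitz $u$, the function $u(t,g(t)+\sigma z)+\sum_j(u_j+v_j)(t)$ is convex. This is clear when $u$ is affine, and it follows in general by taking suprema. So $f\in\mathrm{DC}$ implies $F\in C\cdot\mathrm{DC}$. With $c=32^{-m}$, (14) now gives

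$$\Phi_{\mathrm{DC}}(z)\le Ch_0^{3/2+c}.\tag{16}$$

### C.5 Completing the Proof

The functionals $\Phi$ are bounded. So under (10), the bounds (13) and (16) also hold in expectation.

For a deep actor of finite width, we couple $z$ with its infinite-width version $z_\infty$. On a grid of $n$ points, generate both from the same standard Gaussian vectors, using the square roots of their covariance matrices. The inequality of Powers & Størmer (1970) states that $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_{\rm tr}$ for positive semidefinite $A,B$. With $\|\cdot\|_{\rm tr}\le\sqrt n\|\cdot\|_F$ and (9), the mean squared difference per grid point is at most $C\sqrt{n/W}$.

Extend the coupling to paths and use the second bound in (9). For $n\asymp W^{1/5}$,

$$\mathbb E\int_0^1\|z-z_\infty\|\,dt\le C(n/W)^{1/4}+C/n\le CW^{-1/5}.$$

The functionals $\Phi$ are 8-Lipschitz in $L^1$, so their expectations change by at most $CW^{-1/5}$.

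The theorem is trivial unless $\eta$ is small. Choose a dyadic $h_0$ comparable to a large multiple of $\eta^2\log(1/\eta)$. Then $r_0=\sigma h_0^{3/2}\ge r$. Moreover, either (10) holds, or $D_0>1$ and $W^{-1/5}\le\eta^4\le h_0^2$. So (13) and (16) hold in expectation in every case.

By Fubini's theorem, $\Omega^*_{\mathcal F}(r_0)\le\bar\rho\int\Phi_{\mathcal F}(Z(\cdot,\bar s))\,d\bar s$. Now (5) gives

$$\mathbb E\,\Omega^*_{\mathcal N_D}(r)\le Crh_0^{1/2-\varepsilon},\qquad\mathbb E\,\Omega^*_{\mathrm{DC}}(r)\le Crh_0^c.$$

Since $\varepsilon$ is arbitrary, this proves the theorem. ∎

## D Proof of Theorem 3

Since $\Gamma(r)\le r$, we may assume that $r$ is small. Put $\Lambda=\log(1/r)$. We split off a part of $Z$ with substantial variance and weak correlations, and show that it acts as independent noise.

**Step 1: Splitting the actor.** By (8), $K\succeq K^\sharp$, where

$$K^\sharp=2^{1-D_0}|x||x'|\sum_{k\ge n}b_k\cos^k\theta.$$

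Put $\tau^2=\min_sK^\sharp(s,s)\asymp n^{-3/2}$, and choose $n$ so that $\Lambda^2r/\sigma\le\tau\le C\Lambda^2r$. We have $0\le K^\sharp(s,s')\le C\tau^2e^{-cn|s-s'|^2}$. By the Schur test, the operator norm of $K^\sharp$ on $L^2(ds)$ is at most $\lambda=C\tau^{2+2d/3}$.

Set $\delta=2\lambda+W^{-2/5}$ and $q=4\delta/\tau^2$. It suffices to prove

$$\mathbb E\,\Gamma(r)\le C\Lambda^C\sqrt q+CW^{-1/5}.\tag{17}$$

This is trivial if $\delta>\tau^2/2$, so assume otherwise.

Condition on the hidden layers. Write $K^W(s,s')=\langle\phi(s),\phi(s')\rangle$ in a Hilbert space, and put

$$\Sigma=\int\phi\otimes\phi\,ds,\qquad\psi=\sqrt\delta\,(\Sigma+\delta)^{-1/2}\phi.$$

Since $\delta(\Sigma+\delta)^{-1}\preceq I$, we can realize $Z=Y+X$ with independent Gaussian fields. The coordinates of $X$ are independent with covariance $\langle\psi(s),\psi(s')\rangle$, whose operator norm is at most $\delta$. The ridge regression identity, as used for leverage functions by Bach (2017), gives

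$$|\psi(s)|^2=\min_{\alpha\in L^2}\Big\{\Big|\phi(s)-\int\alpha\phi\Big|^2+\delta\|\alpha\|_2^2\Big\}.$$

Let $A$ be the set of $s$ for which $K^W-K$ is at most $\delta/4$ in three senses: in absolute value at $(s,s)$, in $L^2$ on $\{s\}\times[0,1]^d$, and in $L^2$ on the whole product. By (9) and Markov's inequality, $\mathbb E|A^c|\le CW^{-1/5}$. This bounds the expected contribution of $A^c$ to $\Gamma$.

For $s\in A$, replacing $K^W$ by $K$ changes the first term in the minimum by at most $(\delta/2)(1+\|\alpha\|_2^2)$. With $K$, that term is at least $(\tau-\sqrt\lambda\|\alpha\|_2)_+^2$, because $K\succeq K^\sharp$. Therefore

$$|\psi(s)|^2\ge\tau^2/2-\delta/2\ge\tau^2/4\qquad(s\in A).$$

In particular, the correlation kernel of $X$ on $A$ has operator norm at most $q$.

**Step 2: Concentration.** We use the following inequality of Chen et al. (2015). Let $X_1,\dots,X_k$ be centered jointly Gaussian vectors whose joint covariance is at most $p$ times its block diagonal. Then $E\prod_iH_i(X_i)\le\prod_i(EH_i(X_i)^p)^{1/p}$ for all nonnegative $H_i$.

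Condition also on $Y$. For bounded continuous $F$, put

$$\mathcal E(F)=\int_A\big(F(s,Y(s)+X(s))-E_XF(s,Y(s)+X(s))\big)\,ds.$$

Approximate this integral using $k$ independent uniform states. By the law of large numbers for covariance operators, the inequality applies to the sampled states in $A$ with $p=(q+o(1))k$. Apply it to exponentials, use Hoeffding's lemma, and let $k\to\infty$. This gives

$$E_Xe^{\beta\mathcal E(F)}\le e^{q\beta^2\|F\|_\infty^2/2}\qquad(\beta\in\mathbb R).\tag{18}$$

**Step 3: Uniformity.** Let $[\cdot]$ clip each coordinate to $[-\Lambda,\Lambda]$. Consider the functions

$$F_w(s,z)=\big|f\big(s,\ g(s)+\sigma[z+w(s)/\sigma]\big)\big|,$$

where $f\in\mathcal N_D$, $g\in\mathcal G^m$, and $w$ is zero or an $r$-residual. They are bounded by $C\Lambda$. Clipping changes their integrals over $A$ at $z=Z(s)$, uniformly over the family, by an expected amount at most $Ce^{-c\Lambda^2}$.

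On a box of radius $C\Lambda$, the class $\mathcal N_D$ has Rademacher complexity at most $C\Lambda/\sqrt k$ on any $k$ points. By (G2), so does $\mathcal G$ on the state space. Their fat-shattering dimensions at scale $u$ are therefore at most $C\Lambda^2/u^2$.

Alon et al. (1997) bound the log covering number, in sup norm on $k$ points, of a class with range $R$ by $C\,\mathrm{fat}(cu)\log^2(kR/u)$. Apply this on grids of mesh $cu$ and use Lipschitz continuity. The family $\{F_w\}$ then has sup-norm entropy at most $C\Lambda^2u^{-2}\log^2(C\Lambda/u)$. By (18) and Dudley's bound, truncated at $u=\sqrt q$,

$$E_X\sup|\mathcal E(F_w)|\le C\Lambda^C\sqrt q.$$

**Step 4: Shifting the Gaussian.** For $s\in A$, we have $X(s)\sim N(0,|\psi(s)|^2I)$ and $|w(s)/\sigma|\le2|\psi(s)|/\Lambda^2$. On the ball of radius $\Lambda|\psi(s)|$, the shifted density is at most $e^{2/\Lambda}\le2$ times the original. Outside that ball, it has mass at most $Ce^{-c\Lambda^2}$. Hence $E_XF_w\le2E_XF_0+C\Lambda e^{-c\Lambda^2}$, and

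$$\int_AF_w(s,Z(s))\,ds-2\int_AF_0(s,Z(s))\,ds\le3\sup|\mathcal E(F_w)|+C\Lambda e^{-c\Lambda^2}.$$

The exponential terms are smaller than every power of $r$. This proves (17). ∎

## E Proof of Theorem 4

Let $\pi\in\Pi_{2r}$, and put $A_t(s)=Q_t(s,\pi_t(s))-Q_t(s,\pi_E(s))$. The performance difference identity (Kakade & Langford, 2002) says that $J(\pi)-J(\pi_E)=\sum_tE_\pi A_t(s_t)$. We have $|A_t|\le4Br$. The state laws of the two policies at time $t$ differ by at most $2rL_0(t-1)$ in total variation. Hence

$$\Big|J(\pi)-J(\pi_E)-\sum_tE_{\mu_t}A_t\Big|\le8BL_0T^2r^2.\tag{19}$$

Now take $\pi\in\Pi_r$. The action $\pi_t(s)+\tilde\pi(s)-\pi_E(s)$ is feasible in step 3 of the algorithm, and $\hat\pi\in\Pi_{2r}$. Thus

$$Q_t(s,\pi_t(s))-Q_t(s,\hat\pi_t(s))\le2B\zeta+2\sup_{\|w\|\le2r}|\hat Q_t-Q_t|(s,\pi_E(s)+w).$$

Apply (3) to $(\hat Q_t-Q_t)/(2B)$, and apply (19) to both $\pi$ and $\hat\pi$. This proves the first bound. The first-order gain stated after the theorem follows from (19) and (7), by moving each action a distance $r$ in its best coordinate direction.

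For the second bound, the logged return from time $t$ lies in $[0,T]$ and has conditional mean $Q_t$. Symmetrization, contraction and the Rademacher bound in Appendix B give, conditionally on $Z$,

$$E\,e_t^2\le C(1+E_{\mu_t}\|a\|^2)^{1/2}N^{-1/2}.$$

The density bound gives $\mathbb E\,E_{\mu_t}\|a\|^2\le C$, so the expectation of $e_t$ is at most $CN^{-1/4}$. Theorem 2 and the inequality $r^2\le r\eta^{1-\varepsilon}$ finish the proof. ∎

## F Proof of Theorem 5

**(a)** We first show that, with probability at least $1/2$, there is $p\in M\mathcal N_1$ with

$$\sup_s|p(s)-\sigma Z_1(s)|\le r/4,\qquad M\le C\eta^{-1-\varepsilon}.$$

In the notation of Appendix C, take the largest dyadic $h_0$ below a small constant such that $\Lambda h_0^{3/2}\le r/4$.

If (10) holds, let $p$ interpolate $\sigma Z_1$ linearly on the grid of mesh $h_0$. By Lemma 2(a), the error is at most $r/4$, and each change of slope is at most $\Lambda\sqrt{h_0}$. So $M\le C\Lambda h_0^{-1/2}\le Cr^{-(1+\varepsilon)/3}$. In this case $\eta\le Cr^{1/3}$.

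If (10) fails, then $D_0=1$ and $\sqrt W\le Cr^{-(1+\varepsilon)/3}$. Take $p=\sigma Z_1$. Its expected path norm is $O(\sqrt W)$, which is $O(\eta^{-1-\varepsilon})$. Markov's inequality gives the claim.

Now put $y=a_1-p(s)$ and $\chi(y)=(y-r/4)_+-(y-3r/4)_+$. Define

$$R_\pm(s,a)=\frac12\pm\frac{\chi(y)-\chi(-y)}{8(M+2)}.$$

Both functions lie in $\mathcal N_2$, take values in $[0,1]$, and equal $1/2$ on the graph of $\pi_E$. Under $R_\pm$, the policy $\pi_E\pm r\mathbf e_1$ has value $1/2+r/(16(M+2))$. The two values of any policy sum to $1$, so one of them is at most $1/2$. This proves (a).

**(b)** Write $Z_1(s)=c_d\int(\omega\cdot x)_+\,\mathcal W(d\omega)$, with white noise $\mathcal W$ on the unit sphere of $\mathbb R^{d+1}$. Triangulate the sphere into simplices of diameter at most $h$, with $O(h^{-d})$ vertices $\omega_i$. On each simplex, write $\omega=\sum_i\beta_i(\omega)\omega_i$ in terms of its vertices, with $0\le\beta_i\le2$. Put

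$$p(s)=c_d\sum_i(\omega_i\cdot x)_+\int\beta_i\,d\mathcal W.$$

Each coefficient has standard deviation $O(h^{d/2})$, so the expected path norm of $p$ is $O(h^{-d/2})$.

The integrands of $p$ and $Z_1$ agree on every simplex where $\omega\cdot x$ has constant sign. The other simplices have total measure $O(h)$, and both integrands are $O(h)$ there. Thus $\operatorname{Var}(Z_1(s)-p(s))=O(h^3)$.

Take $h^{3/2}=cr$ with $c$ small. By Markov's inequality, with probability at least $1/2$ we have $\int|Z_1-p|\le r/4$ and $p\in M\mathcal N_1$ with $M\le Cr^{-d/3}$. Using $f=(a_1-\sigma p)/(M+1)$ and $w=r\mathbf e_1$ gives

$$\Gamma(r)\ge\frac{3r/4-r/2}{M+1}\ge cr^{1+d/3}.\qquad∎$$
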